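# Supremum Consistency with a Fixed Bandwidth Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Walker obtain posterior consistency in the supremum metric for location mixtures by making small bandwidths exponentially unlikely in the sample size. We ask when a fixed bandwidth prior, reaching down to zero, can do the same for every independent prior on the mixing distribution. We consider supersmooth and ordinary smooth kernels of order $\alpha$ in dimension $d$, with the supremum taken over compact sets where the true density is positive. The answer is that it can exactly when $\alpha>d$. Thus Kullback–Leibler support suffices, at mildly smooth densities, for normal and Laplace mixtures on the line. For the same mixtures in the plane, and for Cauchy mixtures on the line, no such prior works, however thin its tail: the posterior can be consistent in Kullback–Leibler divergence while the density at a prescribed point tends to infinity. The restriction to compact sets cannot be dropped, and our smoothness exponent cannot be lowered.

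*Keywords:* Kullback–Leibler support, location mixture, marginal likelihood, critical dimension.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent with density $f_0$ on $\mathbb R^d$, let $\Pi$ be a prior on densities, and let $\Pi_n$ be the posterior given $X_{1:n}$. Most consistency theorems start from the support condition
$$\Pi\big(D(f_0,f)<\varepsilon\big)>0\quad\text{for all }\varepsilon>0,\tag{1}$$
where $D(f_0,f)=\int f_0\log(f_0/f)$. Write $F$ for the distribution with density $f$. By Schwartz (1965), (1) implies that $\Pi_n(|F(J)-F_0(J)|>\varepsilon)\to0$ a.s. for each Borel set $J$ and each $\varepsilon>0$. It does not imply $\mathbb L_1$ consistency (Barron et al., 1999).

Our concern is the location mixture
$$f=k_\sigma*G,\qquad k_\sigma(x)=\sigma^{-d}k(x/\sigma),\qquad (G,\sigma)\sim\Pi=\Lambda\otimes\nu .$$
For the normal kernel on the line, $\mathbb L_1$ consistency was proved by Ghosal et al. (1999) and Lijoi et al. (2005) under tail conditions on both $\Lambda$ and $\nu$. Bariletto and Walker (2026) allow any mixing prior, even one depending on $\sigma$, when $f_0$ has a logarithmic moment and $\nu(\sigma<s)\le C\exp(-cs^{-r})$ for some $r>1$. Supremum norm results such as those of Giné and Nickl (2011), Castillo (2014) and Scricciolo (2014) need particular priors or a quantitative form of (1).

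The closest work is Ho and Walker (2022), who build on Chae and Walker (2017). They bound $|f-f_0|$ by passing through smoothed versions of both densities, and compare the smoothed versions using Schwartz's theorem. To keep $f$ near its smoothed version, they let $\nu$ depend on $n$ and give small bandwidths a probability exponentially small in $n$. A fixed prior meets this requirement only if it bounds $\sigma$ away from zero.

Is the dependence on $n$ needed? We show that this is decided by comparing the order $\alpha$ of the kernel with the dimension $d$. The following heuristic explains why. Since $\sigma$ is independent of $G$, the posterior can blur any candidate density by increasing $\sigma$. Blurring at scale $h$ loses at most about $nh^\alpha$ in log-likelihood, while removing a false spike of width $h$ gains about $nh^d$. Spikes should therefore disappear when $\alpha>d$ and be able to survive otherwise.

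The difficulty is that $\Lambda$ is arbitrary, so there is no entropy bound and no rate for the prior mass. We instead compare the marginal likelihood of a bad set with that of its own blurred image. Taking roots of marginal likelihoods is in the spirit of Walker (2004), where the comparison is with $f_0$. Our counterexamples combine a prior that is very thin near $f_0$, as in Barron et al. (1999), with the classical fact that points have zero Sobolev capacity when $\alpha\le d$.

Section 2 gives the assumptions and the comparison inequality. Section 3 applies it to normal mixtures on the line. Section 4 proves the general dichotomy and its sharpness, and Section 5 closes with some remarks.

## 2 Assumptions and Initial Results

We use the kernels whose Fourier transforms are the envelopes in Definition 1 of Ho and Walker (2022). Their $\sigma^2$ corresponds to our $\sigma^\alpha$.

**Definition 1.** (1) The *supersmooth kernel* of order $\alpha\in(0,2]$ has $\widehat k(\xi)=\prod_{l=1}^d\exp(-|\xi_l|^\alpha)$.

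(2) The *ordinary smooth kernel* of order $\alpha\in(1,2]$ has $\widehat k(\xi)=\prod_{l=1}^d(1+|\xi_l|^\alpha)^{-1}$.

The first family contains the Cauchy ($\alpha=1$) and normal ($\alpha=2$) kernels. The second contains the Laplace kernel ($\alpha=2$).

We recall some standard facts (Zolotarev, 1986; Kotz et al., 2001). Let $Z$ be standard normal, with density $\phi$. There is an independent $V>0$, with finite moments of all positive orders below $\alpha$, such that $VZ$ has characteristic function $e^{-|\xi|^\alpha}$. If $U$ is an independent standard exponential, then $U^{1/\alpha}VZ$ has characteristic function $(1+|\xi|^\alpha)^{-1}$. For $\alpha<2$, both densities are asymptotic to a multiple of $|z|^{-1-\alpha}$.

Hence each univariate factor of $k$ is continuous, positive, even and decreasing on $(0,\infty)$. Moreover
$$|\log k(x)|\le C(1+|x|^2),\qquad k_\sigma\le(\sigma'/\sigma)^dk_{\sigma'}\quad\text{for }\sigma\le\sigma'.\tag{2}$$
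When $d=1$, for every $r>0$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for small $\rho$,
$$k(z)\le(1+\omega(\rho))\,k(z')+\rho^r\qquad\text{whenever }|z-z'|\le\rho.\tag{3}$$
For the normal kernel, treat $|z|\le\rho^{-1/2}$ and $|z|>\rho^{-1/2}$ separately. For the others, $\log k$ is uniformly continuous.

For the rest of this section $d=1$ and $g=\sqrt{f_0}$. In the consistency proofs, the constants $c,C>0$ never depend on $n$, on $\Lambda$, or on the scale under consideration.

**Assumption on $f_0$:** For some $b\in(1,\alpha)$,
$$\int\big(g(x+h)-g(x)\big)^2\,dx\le C|h|^b\quad\text{for all }h.\tag{4}$$
The left side is at most 2, so (4) with one exponent implies (4) with every smaller positive exponent. In particular, finite Fisher information is sufficient. By the Besov embedding $B^{b/2}_{2,\infty}\subset C^{(b-1)/2}$, we may take $g$ bounded and Hölder continuous of order $(b-1)/2$.

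**Assumption on $\nu$:** On some interval $(0,\sigma_0]$, the prior $\nu$ has a density $\pi$ such that, for some $a>0$,
$$\sigma\pi(\sigma)\le C(\sigma/w)^a\,w\pi(w)\qquad\text{for }0<\sigma\le w\le\sigma_0.\tag{5}$$
Uniform, exponential and half-Cauchy priors satisfy (5) with $a=1$. Log-normal priors, and inverse gamma priors on $\sigma$ or $\sigma^2$, satisfy it for every $a$.

The first lemma bounds the cost of blurring. Put $g_s=\phi_s*g$ and $\Gamma(s)=\int g^3/g_s$, with $g_0=g$ and $\Gamma(0)=1$.

**Lemma 1.** *Under (4), $\Gamma(s)\le1+Cs^b$ for all $s\ge0$.*

*Proof.* Both $\|g-g_s\|_2^2$ and $2\int g(g-g_s)$ are at most $\int\phi_s(h)\|g-g(\cdot-h)\|_2^2\,dh\le Cs^b$. Now
$$g^3/g_s=g^2+g(g-g_s)+g(g-g_s)^2/g_s .$$
Where $g\le2g_s$, the last term is at most $2(g-g_s)^2$. Where $2^{j+1}g_s<g\le2^{j+2}g_s$ with $j\ge0$, (2) gives $g_{s2^{-j}}\le2^jg_s<g/2$. On that set the last term is at most $2^{j+2}g^2\le2^{j+4}(g-g_{s2^{-j}})^2$, whose integral is at most $C2^{j(1-b)}s^b$. These bounds are summable because $b>1$. ∎

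Let $W\ge0$ be a random variable such that, for a constant $\kappa$,
$$EW^b\le\kappa,\qquad P(1/\kappa\le W\le\kappa)\ge1/\kappa.\tag{6}$$
Given $\tau>0$, let $\bar f$ be the convolution of $f$ with the law of $\tau WZ$, where $W$ and $Z$ are independent. For a nonzero finite measure $\mu$ on positive densities, put
$$m(x)=\int\prod_{i=1}^nf(x_i)\,\mu(df),\qquad \bar m(x)=\int\prod_{i=1}^n\bar f(x_i)\,\mu(df).$$
Inside expectations these functions are evaluated at the data.

**Proposition 1.** *Assume (4) and (6). The following hold with constants that do not depend on $\mu$, and depend on $W$ only through $\kappa$.*

*(1) We have $E\,(m/\bar m)^{1/4}\le\exp(Cn\tau^b)$.*

*(2) Let $K\subset\{f_0>0\}$ be compact, and let $\gamma>0$ satisfy $1+2\gamma<b(1-2\gamma)$. There is $h_0>0$ with the following property. Let $J$ be an interval of length $h\le h_0$ meeting $K$, let $J'$ be one of its halves, and take $\tau=h^{1-2\gamma}$. If*
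$$F(J')>(\tfrac12+h^\gamma)F(J)\tag{7}$$
*for $\mu$-almost every $f$, then*
$$E\,\frac{m}{m+\bar m}\le3\exp(-cnh^{1+2\gamma}).$$

*Proof.* We blur in two equal stages. Let $W_{1:n}$ be independent copies of $W$, independent of the data. Put $s_i=\tau W_i/\sqrt2$, and condition on these values.

Let $\Phi$ be the centred normal law on $\mathbb R^n$ with covariance $\operatorname{diag}(s_i^2)$. Put $m_1=\Phi*m$ and $m_2=\Phi*m_1$. The average of $m_2$ over $W_{1:n}$ is $\bar m$. Also put $\mathbf g(x)=\prod_ig(x_i)$ and $\mathbf g_1=\Phi*\mathbf g$.

The measure $dx\,\Phi(dy-x)$ is symmetric in $(x,y)$. With respect to it, each of
$$q=\frac{\mathbf g(x)^2\,\mathbf g(y)}{\mathbf g_1(x)},\qquad q_1=\frac{\mathbf g(y)^2\,m(x)}{m_1(y)},\qquad q_2=\frac{\mathbf g(x)^2\,m_1(y)}{m_2(x)}$$
is a probability density, where $q=0$ if $\mathbf g(x)=0$. The $x$-marginal of $q$ is the law of the data $X=X_{1:n}$. We may therefore adjoin a vector $Y$ so that $(X,Y)$ has density $q$. The key identity is
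$$\sqrt{q_1q_2}=q\cdot\frac{\mathbf g_1(x)}{\mathbf g(x)}\Big(\frac{m(x)}{m_2(x)}\Big)^{1/2}.$$
For an event $S$, the integral of the left side over $S$ is at most $Q_1(S)^{1/2}$, where $Q_1$ has density $q_1$. Also, $(\mathbf g/\mathbf g_1)(X)$ has conditional mean $\prod_i\Gamma(s_i)$. The Cauchy–Schwarz inequality thus gives
$$E\big[1_S\,(m/m_2)^{1/4}\mid W_{1:n}\big]\le Q_1(S)^{1/4}\prod_i\Gamma(s_i)^{1/2}.\tag{8}$$
By Lemma 1 and (6), the product has mean at most $\exp(Cn\tau^b)$.

(1) Take $S$ to be the whole space and apply Jensen's inequality to $z\mapsto z^{-1/4}$.

(2) Call an index $i$ *counted* if $W_i\in[1/\kappa,\kappa]$, $X_i\in J$, and $Y_i$ is within $\tau$ of the centre of $J$. For such values of $W_i$ and $Y_i$, the function $x\mapsto\phi_{s_i}(x-Y_i)$ is at least $c/\tau$ on $J$. It varies over $J$ by a factor of at most $1+Ch/\tau=1+Ch^{2\gamma}$.

The triples $(W_i,X_i,Y_i)$ are i.i.d. Given $s_i>0$, the pair $(X_i,Y_i)$ has Lebesgue density
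$$f_0(x)\,\phi_{s_i}(x-y)\,g(y)/g_{s_i}(x).$$
For small $h_0$, the functions $g$ and $g_{s_i}$ are bounded above and away from zero at the arguments relevant to a counted index. They are also uniformly Hölder of order $(b-1)/2>2\gamma$. So each index is counted with probability at least $2c_0h$, for some $c_0>0$. Given that it is counted, $X_i\in J'$ with probability at most $\frac12+Ch^{2\gamma}\le\frac12+\frac14h^\gamma$.

Let $N$ be the number of counted indices, and let $N'$ be the number of these with $X_i\in J'$. Set
$$S=\big\{N\ge c_0nh,\ \ N'\le(\tfrac12+\tfrac12h^\gamma)N\big\}.$$
The Chernoff and Hoeffding inequalities give $P(S^c)\le2\exp(-cnh^{1+2\gamma})$.

Under $Q_1$, the law of $x$ given $y$ is a mixture, over densities $f$ satisfying (7), of product laws. In each product, $x_i$ has density proportional to $f(x_i)\phi_{s_i}(x_i-y_i)$, or equals $y_i$ if $s_i=0$. Condition on $f$, on $y$ and on the set of counted indices. For counted $i$, the events $\{x_i\in J'\}$ are then independent, each with probability at least
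$$(1+Ch^{2\gamma})^{-1}(\tfrac12+h^\gamma)\ge\tfrac12+\tfrac34h^\gamma .$$
Hoeffding's inequality yields $Q_1(S)\le\exp(-c_0nh^{1+2\gamma}/8)$.

Finally, $m/(m+z)$ is convex in $z$ and is at most $\min\{1,(m/z)^{1/4}\}$. By Jensen's inequality and (8),
$$E\,\frac m{m+\bar m}\le P(S^c)+\exp\big(-c_0nh^{1+2\gamma}/32+Cnh^{b(1-2\gamma)}\big).$$
Since $b(1-2\gamma)>1+2\gamma$, the claim follows for small $h_0$. ∎

## 3 Illustration

We begin with the example of Ho and Walker (2022), namely normal mixtures on the line with an unspecified prior on the weights and locations. The property we seek is
$$\Pi_n\Big(\sup_{x\in K}|f(x)-f_0(x)|>\varepsilon\Big)\to0\quad\text{for all }\varepsilon>0\text{ and all compact }K\subset\{f_0>0\}.\tag{9}$$
It implies $\mathbb L_1$ consistency, because $\int|f-f_0|=2\int(f_0-f)_+$.

**Theorem 1.** *Let $d=1$ and $k=\phi$, and assume (4) and (5). For every $\Lambda$ such that (1) holds, (9) holds in probability. It holds almost surely if $a>4b/(b-1)$.*

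*Proof.* Choose $\theta\in(1/b,1)$, and then $\gamma\in(0,\frac12)$ with
$$(1+2\gamma)/(1-2\gamma)<1/\theta .$$
As $1/\theta<b$, Proposition 1 applies with this $\gamma$. Write
$$\ell(\sigma)=\int\prod_{i=1}^n(k_\sigma*G)(X_i)\,\Lambda(dG),\qquad M=\int\ell\,d\nu .$$
If $\mu$ is the restriction of $\Pi$ to a set $A$ of positive prior mass, then $\Pi_n(A)=m/M$. We take $W=1$, so blurring replaces $\sigma$ by $w=(\sigma^2+\tau^2)^{1/2}$.

**Step 1:** We first exclude very small bandwidths. Put $u=n^{-\theta}$, $t=n^{-1/b}$ and $A=\{\sigma\le u\}$, and write $\bar m_\tau$ to show the dependence on $\tau$. For large $n$ and $w\in[t,3t]$, (5) gives $\nu(0,u]\le C(u/t)^a\,t\pi(w)$. Changing variable from $\tau$ to $w$, we get
$$\frac1t\int_t^{2t}\bar m_\tau\,d\tau\le\frac{2\nu(0,u]}{t}\int_t^{3t}\ell(w)\,dw\le C(u/t)^aM.$$
Jensen's inequality and Proposition 1(1) now give
$$E\,\Pi_n(A)\le E\,\Pi_n(A)^{1/4}\le C\Big(\frac ut\Big)^{a/4}\frac1t\int_t^{2t}E\Big(\frac m{\bar m_\tau}\Big)^{1/4}d\tau\le Cn^{-a(\theta-1/b)/4}.$$
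This tends to zero. If $a>4b/(b-1)$, it is summable for $\theta$ close to 1.

**Step 2:** Next we exclude local imbalances. Reduce $h_0$ so that $2h_0^{1-2\gamma}\le\sigma_0$. Let $J$ be a dyadic interval of length $h\le h_0$ meeting $K$, and let $J'$ be one of its halves. With $\tau=h^{1-2\gamma}$, put
$$A_{J'}=\{n^{-\theta}<\sigma\le\tau/2\ \text{ and (7) holds}\}.$$
On this range of $\sigma$, (5) gives
$$\pi(\sigma)\,d\sigma\le C(w/\sigma)^2\pi(w)\,dw\le Cn^2\pi(w)\,dw.$$
Hence $m+\bar m\le Cn^2M$ when $\mu$ is the restriction of $\Pi$ to $A_{J'}$. By Proposition 1(2),
$$E\,\Pi_n(A_{J'})\le Cn^2\exp(-cnh^{1+2\gamma}).\tag{10}$$

The set $A_{J'}$ is empty unless $h\ge n^{-\theta/(1-2\gamma)}$. There are $O(n)$ such intervals, and for all of them $nh^{1+2\gamma}\ge n^\delta$ with a fixed $\delta>0$. So the sum of (10) over $J'$ and $n$ is finite.

Let $B_n$ be the set on which $\sigma>n^{-\theta}$ and no $A_{J'}$ occurs. We have shown that $\Pi_n(B_n)\to1$, in the mode of convergence claimed.

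**Step 3:** For dyadic $h$, let $f_h(x)$ be the average of $f$ over the dyadic interval of length $h$ containing $x$. This is a dyadic form of the smoother of Chae and Walker (2017).

Fix $(G,\sigma)\in B_n$, $x\in K$ and a small dyadic $h\le h_0$. Let $h'$ be the largest dyadic number $h'\le h$ with $(h')^{1-2\gamma}<2\sigma$. At each dyadic length $l\in(h',h]$, (7) fails for both halves of the interval containing $x$. Thus $|f_{l/2}(x)/f_l(x)-1|\le2l^\gamma$, and multiplying these ratios gives
$$|f_{h'}(x)-f_h(x)|\le Ch^\gamma f_h(x).$$
Apply (3) with $\rho=2(h')^{2\gamma}\ge h'/\sigma$ and $r=1/(2\gamma)$, and integrate against $G$. As $\rho^r/\sigma\le2^r\rho$, we obtain
$$f(y)\le(1+\omega(\rho))f(y')+2^r\rho\qquad\text{for }|y-y'|\le h'.$$
Averaging over either variable compares $f(x)$ with $f_{h'}(x)$. Altogether there is a function $\eta$, with $\eta(0+)=0$ and not depending on $n$, such that
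$$|f(x)-f_h(x)|\le\eta(h)\,(1+f_h(x))\qquad\text{on }B_n,\text{ for all }x\in K.\tag{11}$$

We finish with the triangle inequality
$$|f-f_0|\le|f-f_h|+|f_h-f_{0,h}|+|f_{0,h}-f_0|.$$
For fixed $h$, the middle term involves only finitely many intervals meeting $K$, so Schwartz's theorem controls it. In particular, $f_h\le1+\sup f_0$ on $K$ with posterior probability tending to one. Taking $h$ small then controls the first term by (11) and the last by uniform continuity of $f_0$. ∎

## 4 General Theory

For the negative results we allow $\nu=\nu_n$ to depend on $n$, provided that
$$\text{for each }u>0\text{ there is }u'\in(0,u)\text{ with }\nu_n[u',u]=e^{-o(n)}.\tag{12}$$
Every fixed prior on $(0,\infty)$ with zero in its support satisfies (12). Call $\Lambda$ *well behaved* if:

- it is carried by finitely supported distributions;
- each Kullback–Leibler neighbourhood of $f_0$ has prior mass $e^{-o(n)}$, which is (1) when $\nu$ is fixed;
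- $\Pi_n(D(f_0,f)>\varepsilon)\to0$ a.s. for all $\varepsilon>0$.

**Theorem 2.** *Let $k$ be either kernel of order $\alpha$ in Definition 1.*

*(1) (Order above the dimension) Let $\alpha>d$, so that $d=1$. Assume (4), and (5) with $a>8b/(b-1)$. Then (9) holds almost surely for every $\Lambda$ such that (1) holds.*

*(2) (Order at most the dimension) Let $\alpha\le d$ and assume (12). Let $f_0$ be bounded and continuous with a finite second moment, and let $f_0(x_0)>0$. Then there is a well behaved $\Lambda$ with*
$$\Pi_n\big(f(x_0)>H\big)\to1\quad\text{a.s., for all }H<\infty.$$

*(3) (Compactness is needed) For any $\alpha$ and $d$, and for $\nu_n$ and $f_0$ as in part (2), there is a well behaved $\Lambda$ with $\Pi_n(\sup_{\mathbb R^d}f>H)\to1$ a.s., for all $H<\infty$.*

*(4) (The exponent $b>1$ is needed) Let $d=1$ and assume (12). Let $f_0$ be uniform on $[0,1]$, so that the inequality in (4) holds with $b=1$. Then there are $c>0$ and a well behaved $\Lambda$ with $\Pi_n(f(1/2)\ge1+c)\to1$ a.s.*

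Take, for instance, a standard normal $f_0$. A fixed $\nu$ with zero in its support that turns (1) into (9) for every $\Lambda$ exists if and only if $\alpha>d$. For the supremum over all of $\mathbb R^d$, part (3) shows that the exponential order in $n$ imposed by Ho and Walker cannot be reduced.

*Proof of part (1).* For $\rho\le1/2$, the kernel $k$ is the convolution of $k_\rho$ with the law of $W_\rho Z$, where $W_\rho$ is as follows. In the supersmooth case, $W_\rho=(1-\rho^\alpha)^{1/\alpha}V$. In the ordinary smooth case,
$$\frac{1+\rho^\alpha|\xi|^\alpha}{1+|\xi|^\alpha}=\rho^\alpha+\frac{1-\rho^\alpha}{1+|\xi|^\alpha},$$
so $W_\rho$ is $0$ with probability $\rho^\alpha$ and is $U^{1/\alpha}V$ otherwise. Since $b<\alpha$, (6) holds with a single $\kappa$ for all $\rho\le1/2$.

The blur now depends on the bandwidth, so we divide the bandwidths into cells $I=(u/(1+1/n),\,u]$. Suppose that $u\le\tau/2$ and $2\tau\le\sigma_0$. Let $\mu$ be the restriction of $\Pi$ to a subset of $\{\sigma\in I\}$, and take $W=W_{u/\tau}$. By (2), for $\sigma\in I$ and $w\in I^*=[\tau,(1+1/n)\tau]$,
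$$\bar f\le(1+1/n)\,k_\tau*G\le(1+1/n)^2\,k_w*G .$$
With $\ell$ and $M$ as in Section 3, this and (5) give
$$\bar m\le e^2\nu(I)\,\ell(w)\le C(u/\tau)^a\log(1+1/n)\;w\pi(w)\,\ell(w).$$
Averaging over $I^*$ with respect to $dw/w$ yields
$$\bar m\le C(u/\tau)^aM.\tag{13}$$

Choose $\theta<1$ with $a(\theta-1/b)>8$, and choose $\gamma$ as in Section 3. For Step 1, take $\tau=n^{-1/b}$ and the cells with $u=n^{-\theta}(1+1/n)^{-i}$, $i\ge0$. By (13) and Proposition 1(1), $E\,\Pi_n(\sigma\in I)\le C(u/\tau)^{a/4}$. Summing over the cells gives
$$E\,\Pi_n(\sigma\le n^{-\theta})\le Cn^{1-a(\theta-1/b)/4},$$
which is summable in $n$.

For Step 2, cover $(n^{-\theta},\tau/2]$ by $O(n\log n)$ cells. Applying (13) and Proposition 1(2) to the part of $A_{J'}$ in each cell gives (10). Step 3 used the kernel only through (3), so it applies unchanged. ∎

The remaining parts rest on a lemma that turns a sequence of stable spikes into a prior. From now on $f_0$ is bounded with a finite second moment. By Hölder's inequality, $\int f_0^{1-\epsilon}<\infty$ for small $\epsilon>0$, and hence $\int f_0|\log f_0|<\infty$. We use three elementary facts.

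**(F1)** We have $D(f_0,k_\sigma*G)\ge\int f_0\log f_0-\log k_\sigma(0)$. This tends to infinity as $\sigma\to\infty$, uniformly in $G$.

**(F2)** By (2), $|\log(k_\sigma*G)(x)|\le C(1+|x|^2)$, uniformly over $\sigma$ in a compact subset of $(0,\infty)$ and over all $G$ giving mass at least $1/4$ to a fixed ball. So dominated convergence applies to the corresponding divergences.

**(F3)** If $p\ge cf_0$ is a bounded density, continuous almost everywhere, then $D(f_0,k_\sigma*p)\to D(f_0,p)$ as $\sigma\to0$.

To prove (F3), partition $\mathbb R^d$ into cubes $Q$ of side $\sigma\le1$. On $Q$ we have $k_\sigma*p\ge c'F_0(Q)/|Q|$. Summing over the cubes that meet the set below gives
$$F_0\{x:(k_\sigma*p)(x)<\lambda(1+|x|)^{-d-1}\}\le C\lambda\qquad\text{for all }\lambda>0.$$
Hence the functions $\log(k_\sigma*p)$ are uniformly integrable under $F_0$. They converge $F_0$-almost everywhere to $\log p$, which proves the claim.

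**Lemma 2.** *Assume (12). Suppose that for each $j\ge1$ there are a distribution $G_j$, a continuity point $x_j$ of $f_0$, and numbers $u_j>0$ and $H_j>f_0(x_j)$ such that, with $D_j(\sigma)=D(f_0,k_\sigma*G_j)$,*
$$\limsup_{\sigma\to0}D_j(\sigma)<\min\Big\{\frac1j,\ \inf_{\sigma\ge u_j}D_j(\sigma)\Big\},\qquad\inf_{\sigma\le u_j}(k_\sigma*G_j)(x_j)\ge H_j.\tag{14}$$
*Then there is a well behaved $\Lambda$ such that, for every $j_0$,*
$$\Pi_n\big(f(x_j)\ge H_j\text{ for some }j\ge j_0\big)\to1\quad\text{a.s.}$$

*Proof.* By (12) and (14), there are $\delta_j<1/j$ and a compact interval $I_j\subset(0,\infty)$, with $\nu_n(I_j)=e^{-o(n)}$, such that
$$\sup_{I_j}D_j<\delta_j<\inf_{\sigma\ge u_j}D_j(\sigma).\tag{15}$$
Move the mass of $G_j$ to a finite grid centred at $x_j$, rounding each coordinate towards that of $x_j$. This does not decrease $(k_\sigma*G_j)(x_j)$. By (F1) and (F2), it preserves (15) if the grid is fine and large enough. We therefore assume that $G_j$ is finitely supported, and keep only (15) and the second condition in (14).

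Put $r_j(\sigma,x)=\log\{(k_\sigma*G_j)(x)/f_0(x)\}$. For $F_0$-almost every $x$, this is continuous in $\sigma$ and tends to $-\infty$ as $\sigma\to0$ or $\sigma\to\infty$. Its supremum over $\sigma$ has an integrable positive part. Indeed, $k_\sigma(x-z)\le\prod_l|x_l-z_l|^{-1}$, while boundedness and the second moment give $F_0(|x_l-z_l|<t)\le Ct^{2/(d+1)}$.

The function $D_j$ is continuous by (F2), and tends to infinity at both ends by Fatou's lemma. It never vanishes, by (15) and because $H_j>f_0(x_j)$. So $\inf D_j>0$.

We now use Wald's one-sided strong law (Ferguson, 1996, Chapter 16). It states that if $r(\sigma,x)$ is upper semicontinuous in $\sigma$ on a compact set $T$ and has an integrable upper envelope, then
$$\limsup_n\ \sup_{\sigma\in T}\frac1n\sum_{i=1}^nr(\sigma,X_i)\le\sup_{\sigma\in T}E\,r(\sigma,X_1)\quad\text{a.s.}$$
Let $L_{j,n}=\int\exp\{\sum_ir_j(\sigma,X_i)\}\,\nu_n(d\sigma)$. Let $e_{j,n}$ be the fraction of this integral that comes from $\{D_j\ge\delta_j\}$. Apply the law to $-r_j$ on $I_j$, and to $r_j$ on $[0,\infty]$ and on $\{D_j\ge\delta_j\}\cup\{0,\infty\}$. Almost surely,
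$$-\delta_j<\liminf_n\frac{\log L_{j,n}}n\le\limsup_n\frac{\log L_{j,n}}n<0,\qquad e_{j,n}\to0 .\tag{16}$$

Choose $N_j$ such that $P(\sup_{n\ge N_j}e_{j,n}>2^{-j})\le2^{-j}$. Put $\lambda_1=1$, and for $j\ge2$ choose $\lambda_j\in(0,2^{-j})$ such that
$$P\Big(\max_{n<N_j}\lambda_jL_{j,n}/L_{1,n}>2^{-j}\Big)\le2^{-j}.$$
Let $\Lambda$ select $G_j$ with probability proportional to $\lambda_j$.

By the Borel–Cantelli lemma, almost surely for all large $j$, the posterior probability that the index is $j$ and $D_j(\sigma)\ge\delta_j$ is at most $2^{-j}$ for every $n$. By (16) and $\delta_j\to0$, the posterior probability of each fixed index tends to zero. So the posterior concentrates on pairs $(j,\sigma)$ with $j\ge j_0$ and $D_j(\sigma)<\delta_j$. For these pairs $D(f_0,f)<1/j_0$, and (15) forces $\sigma<u_j$, so that $f(x_j)\ge H_j$. The intervals $I_j$ supply the required prior mass. ∎

*Proof of part (2).* We construct a density with a tall spike that is made worse by every amount of smoothing. For small $\epsilon\in(0,\frac12)$ and a continuous $\psi\in\mathbb L_2$ with $|\psi|\le t$, let $p$ be the density proportional to $f_0^{1-\epsilon}e^\psi$.

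Write $g=\sqrt{f_0}$ and $\Delta=\psi(y)-\psi(x)$. Where $f_0(x)>0$, the weighted inequality of arithmetic and geometric means gives
$$\frac{f_0(x)p(y)}{p(x)}=g(x)^{2\epsilon}g(y)^{2-2\epsilon}e^{\Delta}\le(1-2\epsilon)g(y)^2+2\epsilon\,g(x)g(y)e^{\Delta/(2\epsilon)}.$$
Integrate this against $k_\sigma(x-y)\,dx\,dy$. By symmetry, the last exponential may be replaced by $\cosh(\Delta/(2\epsilon))\le1+C_{\epsilon,t}\Delta^2$. Define
$$\mathcal E_\sigma(\psi)=\frac12\iint k_\sigma(x-y)\big(\psi(x)-\psi(y)\big)^2dx\,dy=\frac1{(2\pi)^{d}}\int\big(1-\widehat k(\sigma\xi)\big)|\widehat\psi(\xi)|^2d\xi .$$
Then $\iint k_\sigma(x-y)g(x)g(y)\,dx\,dy=1-\mathcal E_\sigma(g)$. Since $g$ is bounded and $\log z\le z-1$, we obtain
$$D(f_0,k_\sigma*p)-D(f_0,p)\ge2\epsilon\big\{\mathcal E_\sigma(g)-C_{\epsilon,t}\,\mathcal E_\sigma(\psi)\big\}.$$
For both families, $1-\widehat k(\xi)$ lies between constant multiples of $\min(1,|\xi|^\alpha)$. Hence, for all $\sigma>0$,
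$$D(f_0,k_\sigma*p)-D(f_0,p)\ge\epsilon\min(1,\sigma^\alpha)\Big\{c-C_{\epsilon,t}\int(1+|\xi|^\alpha)|\widehat\psi(\xi)|^2d\xi\Big\},\tag{17}$$
where $c>0$ depends only on $f_0$ and $k$.

Now take
$$\psi(x)=t\,\frac{\int_{1\le|\xi|\le R}|\xi|^{-d}\cos\{\xi\cdot(x-x_0)\}\,d\xi}{\int_{1\le|\xi|\le R}|\xi|^{-d}\,d\xi}.$$
Then $|\psi|\le t=\psi(x_0)$. Because $\alpha\le d$, the integral in (17) is at most $Ct^2/\log R$. As $R\to\infty$, $\psi$ tends to zero in $\mathbb L_2$ while staying bounded, so
$$p(x_0)\to\frac{f_0(x_0)^{1-\epsilon}e^t}{\int f_0^{1-\epsilon}},\qquad D(f_0,p)\to\epsilon\int f_0\log f_0+\log\int f_0^{1-\epsilon}.$$

Given $j$, choose $\epsilon$ so that the second limit is below $1/j$. Next choose $t$ so that the first limit exceeds $H_j=j+\sup f_0$. Finally choose $R$ so large that $D(f_0,p)<1/j$, $p(x_0)>H_j$, and the braces in (17) are positive.

Since $p$ is bounded and continuous, $(k_\sigma*p)(x_0)\ge H_j$ for all $\sigma$ up to some $u_j>0$. By (F3) and (17), condition (14) holds with $G_j(dx)=p(x)\,dx$ and $x_j=x_0$. Lemma 2 completes the proof. ∎

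*Proof of part (3).* Take $\psi=0$ in (17), which was derived without any restriction on $\alpha$ or $d$. Let $G_j$ give weight $1-w$ to the density $p$ and weight $w$ to a point $x_j$.

Choose $\epsilon$ and $w<1/2$ so that $D(f_0,p)-\log(1-w)<1/j$. Then choose $u_j$ so that $wk_{u_j}(0)\ge H_j=j+\sup f_0$. This gives the second condition in (14). By (F3), wherever $x_j$ is placed,
$$\limsup_{\sigma\to0}D_j(\sigma)\le D(f_0,p)-\log(1-w).$$
As $|x_j|\to\infty$, (F2) shows that $D_j(\sigma)\to D(f_0,k_\sigma*p)-\log(1-w)$, locally uniformly in $\sigma$. By (17) and (F1), the first condition in (14) holds once $|x_j|$ is large, and Lemma 2 applies. ∎

*Proof of part (4).* Let $G_j$ give weight $1-w$ to $f_0$ and weight $w<1/(2j)$ to the point $x_j=1/2$. By (F3),
$$\limsup_{\sigma\to0}D_j(\sigma)\le-\log(1-w)<2w.$$
For $f=k_\sigma*G_j$, Jensen's inequality gives
$$D_j(\sigma)\ge-\log F[0,1]\ge1-F[0,1]\ge\tfrac12\int\min(1,\sigma|z|)\,k(z)\,dz\ge c_1\min(1,\sigma).$$
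So for small $w$ the first condition in (14) holds with $u_j=2w/c_1$. For $\sigma\le u_j$,
$$f(1/2)\ge(1-w)\int_{|z|\le1/(2u_j)}k(z)\,dz+\tfrac12c_1k(0).$$
For small $w$ this is at least $H_j=1+c_1k(0)/4$, and Lemma 2 applies. ∎

## 5 Discussion

The triangle inequality of Chae and Walker and of Ho and Walker leaves one term to be controlled, the distance between a density and its smoothed version. When $\alpha>d$, inequality (11) shows that the posterior controls this term itself. Neither (1) nor any property of $\Lambda$ was used to reach (11), so the posterior is locally regular even when the model is misspecified. For normal mixtures on the line, this happens even under a uniform or half-Cauchy prior on $\sigma$.

When $\alpha\le d$, the failure differs from the data tracking that obstructs $\mathbb L_1$ consistency. The spike is placed before any data are seen, and by (17) the likelihood itself prefers to leave it unsmoothed. A fixed penalty on small bandwidths is eventually outweighed by a preference that grows linearly in $n$.

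We have not optimized the lower bounds on $a$, and we do not claim that (5) is necessary. Prior independence of $G$ and $\sigma$ is used to bound the blurred marginal likelihood by the full one. How much dependence can be allowed, and what contraction rates the comparison yields, are left open.
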